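# The Price of an Unknown Horizon in Locally Differentially Private Decentralized Bilevel Optimization at High Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Wang (2024) give a decentralized bilevel algorithm with exact convergence and a finite privacy budget over an infinite horizon, at the cost of a slower rate. We ask how much accuracy such an algorithm must lose against one that knows its stopping time. We consider bilevel problems whose solution depends smoothly on a finite-dimensional linear family of data distributions. Accuracy is the local minimax squared error of the published estimates, in the high-privacy limit where privacy noise dominates sampling noise.

If one budget must serve all times in $[T,\Lambda T]$, then under concentrated local differential privacy the error grows by exactly the factor $\Pi(\Lambda)=1/\lambda$, where
$$\log\Lambda=\int_0^{\sqrt{1-\lambda}}\frac{v\,dv}{v^2-v+\lambda}.$$
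This factor is the same for every such problem, and it increases from $1$ to $4$. The lower bound covers all interactive protocols.

For pure privacy with many agents, the factor lies between $\Pi(\Lambda)$ and $4.911$. It is at most $(1+1/d)\Pi(\Lambda)$ on a $d$-dimensional example. For every problem with a scalar upper-level variable, it is at least $4.5$ as $\Lambda\to\infty$.

## 1. Introduction

Many learning tasks, hyperparameter tuning among them, optimize one variable through the solution of a second optimization problem. When the data are spread over $m$ agents, this gives the decentralized stochastic bilevel optimization (DSBO) problem
$$\min_{x\in\mathbb R^p}F(x)=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^q}\frac1m\sum_{i=1}^m g_i(x,y).\tag{1}$$
Here $f_i=\mathbb E\,h(x,y;\xi_i)$ and $g_i=\mathbb E\,l(x,y;\xi_i)$. Each agent receives one new sample per time step.

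Chen & Wang (2024) study (1) under local differential privacy (LDP). Their agents reuse all past samples at every step and publish noisy iterates forever, within one finite budget $\epsilon$. Their strongly convex example has squared error $O(t^{-0.4})$. In the nonconvex case, their Corollary 4.6 trades the budget against the convergence exponent.

An infinite horizon need not change an exponent. One can run a fixed-horizon method on the disjoint blocks $(2^{j-1},2^j]$. Each sample is used once, and the last complete block at time $t$ has at least $t/4$ samples. This standard doubling argument multiplies a privacy error of order $(\epsilon t)^{-2}$ by at most $16$.

Doubling leaves open whether any loss is necessary. The target does not move and the data are i.i.d., so early messages remain useful, and a better algorithm might match the known-horizon optimum at every time. We show that this is impossible and quantify the loss.

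### 1.1. Our Contributions

Our results assume a linear data family and a smooth solution map (Assumptions 2.1 and 2.2). Optimality refers to local minimax risk in the limit of Assumption 2.3. It concerns estimates computed from the published messages.

1. We prove a lower bound for every interactive protocol that must be accurate throughout $[T,\Lambda T]$. It holds for pure and concentrated LDP, on any graph, with any number of nested communication loops.

2. Under concentrated LDP, we match this bound for every $\Lambda$. A window with $\Lambda\approx2.49$ doubles the error, and one with $\Lambda\approx19.2$ triples it. An infinite horizon multiplies it by $4$, the same as halving $\epsilon$. The algorithm attaining $4$ reuses the whole history, with weight proportional to $k$ on the $k$-th sample.

3. Under pure LDP with $m\to\infty$, we show that the price is between $\Pi(\Lambda)$ and $4.911$. We construct examples on which it approaches $\Pi(\Lambda)$, so no larger lower bound holds for all problems.

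4. For $p=1$ and $m\to\infty$, we separate the two privacy notions. They have the same optimal error at a known horizon. As $\Lambda\to\infty$, pure LDP costs a factor of at least $4.5$, against $4$ for concentrated LDP.

**Table 1.** Best error over a window divided by best error at a known horizon, under Assumptions 2.1–2.3. The pure rows take $m\to\infty$.

| Privacy | Problems | Window $[T,\Lambda T]$ | $\Lambda\to\infty$ |
|---|---|---|---|
| Concentrated | all | $\Pi(\Lambda)$ | $4$ |
| Pure | all | $[\Pi(\Lambda),\,4.911]$ | $[4,\,4.911]$ |
| Pure | Example 2.4 | $[1,\,1+1/d]\cdot\Pi(\Lambda)$ | $[4,\,4+4/d]$ |
| Pure | $p=1$ | $[\Pi(\Lambda),\,4.911]$ | $[4.5,\,4.911]$ |

### 1.2. Related Work

#### 1.2.1. Bilevel Optimization

Chen & Wang (2024) prove upper bounds only. Kornowski (2024) and Lowy & Liu (2025) study private bilevel optimization with a trusted curator and a fixed dataset. The latter also prove lower bounds, which concern a single release.

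#### 1.2.2. Differential Privacy

Continual observation was introduced by Dwork et al. (2010) and Chan et al. (2011). Recent work treats unbounded streams (Jacobsen & Fawaz, 2025) and tight lower bounds (Harrison & Leeman, 2026). For user-level counting, arXiv:2612.25604 finds a gap between bounded and unbounded matrix factorizations. These works track empirical sums, so their lower bounds do not apply to a fixed population parameter. George et al. (2022) do estimate a population mean continually, with bounds that are tight up to logarithms. Koufogiannis et al. (2016) show that relaxing the budget on a *fixed* dataset can be lossless. We know of no earlier sharp constant for a fixed budget and a growing i.i.d. dataset.

Several of our tools are established:

- Fisher information and the van Trees inequality are used for distributed and private estimation by Barnes et al. (2020a,b) and Cai et al. (2024).
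- Our known-horizon constants are close relatives of those in Nikolov & Tang (2024) and Steinberger (2024).
- Algorithm 1 is a matrix mechanism (Li et al., 2015).
- Our use of halfspaces comes from Duchi et al. (2018), and randomly shifted geometric schedules come from online search (Kao et al., 1996).
- The weighted Cauchy–Schwarz step behind the constant $4$ is the classical method for Hardy's inequality (Hardy et al., 1952).

The main new step is to view each sample's contribution to the score as a martingale that starts at its arrival time. Privacy bounds the total variance of this martingale, so variance spent early cannot be combined with later samples.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\preceq$ is the positive semidefinite order. An overbar on agent-indexed quantities denotes their average. We write $\Theta_r=[-r,r]^d$ and $\operatorname{osc}s=\sup s-\inf s$.

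## 2. Preliminaries

### 2.1. Assumptions

One sample $\xi$ contains both upper- and lower-level data. All measurable spaces are standard Borel.

**Assumption 2.1.** All samples are independent. Those of agent $i$ have law $P_{\theta_i}$, where
$$P_\theta(d\xi)=(1+\theta^\top\phi(\xi))P_0(d\xi),\qquad\theta\in\Theta_{r_0}.$$
The known map $\phi$ is bounded, with $\mathbb E_0\phi=0$ and $\mathbb E_0\phi\phi^\top\succ0$. Also $|\theta^\top\phi|\le1/2$ on $\Theta_{r_0}$.

On a finite sample space, this covers all distributions near any $P_0$ of full support. Problem (1) depends on the agents only through $\bar\theta$.

**Assumption 2.2.** Problem (1) has a unique solution $x^*(\bar\theta)$. This map is continuously differentiable on $\Theta_{r_0}$, and $D=\nabla x^*(0)\in\mathbb R^{p\times d}$ is nonzero.

Differentiability follows from the implicit function theorem when the losses are sufficiently smooth and both $F$ and the lower-level objective are strongly convex. In that case $D=-(\nabla^2F)^{-1}\partial_\theta\nabla F$.

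**Assumption 2.3.** The parameters $(\epsilon,m,T)$ vary along a sequence with
$$T\to\infty,\qquad\epsilon^2T\to0,\qquad m\epsilon^2T^2\to\infty.$$

Thus the privacy error $1/(m\epsilon^2T^2)$ tends to zero and dominates the sampling error $1/(mT)$. The number of agents may stay fixed.

**Example 2.4.** Let $p=q=d$, let $P_0$ be uniform on the unit sphere, and let $\phi(\xi)=\xi$. Take $h=\frac12\|y\|^2$ and $l=\frac12\|y-x+\xi\|^2$. Then $y^*(x)=x-\bar\theta/d$ and $x^*=\bar\theta/d$.

### 2.2. Local Differential Privacy

At each time $t\ge1$, agent $i$ receives $\xi_{i,t}$, and the agents then exchange finitely many messages. A message may depend on the sender's samples so far, its private coins, and all earlier messages. Let $Y_t$ be the transcript through time $t$. The estimate $\hat x_t$ is a function of $Y_t$. This includes the noisy iterates shared in Chen & Wang (2024), but not their unshared local states.

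**Definition 2.5.** Consider any two collections of streams that differ in one sample of one agent. Let $P,P'$ be the resulting laws of $Y_t$, for any $t$.

- A protocol is *pure $\epsilon$-LDP* if always $P\le e^\epsilon P'$.
- It is *concentrated $\epsilon$-LDP* if always $R_\alpha(P\|P')\le\alpha\epsilon^2/2$ for all $\alpha>1$, where $R_\alpha$ is Rényi divergence.

The definition of Chen & Wang (2024) implies the first condition. The first implies the second (Bun & Steinke, 2016). We write $\star\in\{\mathrm{pure},\mathrm{con}\}$ for the two notions.

### 2.3. Risk over a Window

Fix $\Lambda\ge1$ and $H>0$. Put $N=\lfloor\Lambda T\rfloor$ and $r=H/(\sqrt m\,\epsilon T)$, so that $r\to0$. Define
$$\mathcal R_\star=\inf_{\text{protocols}}\ \max_{T\le t\le N}\ \sup_{\theta_1,\dots,\theta_m\in\Theta_r}m\epsilon^2t^2\,\mathbb E\|\hat x_t-x^*(\bar\theta)\|^2,$$
where the infimum is over $\epsilon$-LDP protocols of type $\star$. As usual in local minimax theory, set
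$$\underline{\mathcal R}_\star(\Lambda)=\lim_{H\to\infty}\liminf\mathcal R_\star,\qquad\overline{\mathcal R}_\star(\Lambda)=\lim_{H\to\infty}\limsup\mathcal R_\star.$$
The inner limits are along Assumption 2.3. A known horizon corresponds to $\Lambda=1$.

The following sets describe the information available from one sample. Let
$$\mathcal K=\{\mathbb E_0[s\phi]:\operatorname{osc}s\le1\},\qquad\mathcal J_{\rm pure}=\operatorname{conv}\{vv^\top:v\in\mathcal K\}.$$
Let $\mathcal J_{\rm con}$ consist of the symmetric matrices $J$ with
$$a^\top Ja=\|\mathbb E_0[(a^\top\phi)\psi]\|^2\quad\text{for all }a,$$
for some Hilbert-valued map $\psi$ whose range has diameter at most $1$. By projecting and centering, we may take $\psi$ to be $\mathbb R^d$-valued with $\mathbb E_0\psi=0$. Then $J=M^\top M$, where $M=\mathbb E_0[\psi\phi^\top]$.

The set $\mathcal K$ is convex, symmetric and compact. Taking $s=a^\top\phi$ shows that it contains a ball. Weighted direct sums of maps $\psi$ show that $\mathcal J_{\rm con}$ is convex. Hence
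$$c_0I\in\mathcal J_{\rm pure}\subseteq\mathcal J_{\rm con}\quad\text{for some }c_0>0.$$
Finally, define
$$\Gamma_\star^2=\inf\{\operatorname{tr}(DJ^{-1}D^\top):J\in\mathcal J_\star,\ J\succ0\}\in(0,\infty).$$

## 3. The Proposed Algorithms

Both algorithms are noninteractive and produce an estimate $\hat\theta_t$ of $\bar\theta$ by averaging over agents. We do not charge for the time needed to relay messages. The output is
$$\hat x_t=x^*(\operatorname{proj}_{\Theta_r}\hat\theta_t)+D(\hat\theta_t-\operatorname{proj}_{\Theta_r}\hat\theta_t).\tag{2}$$

For nondecreasing weights $c_k>0$, write
$$C_t=\sum_{k\le t}c_k,\qquad\beta_t^2=c_t^{-2}-c_{t+1}^{-2},\qquad V_t=\sum_{s\le t}\beta_s^2C_s^2.$$
Setting $c_{N+1}=\infty$ means that transmission stops after time $N$.

**Algorithm 1 (Weighted reuse, concentrated LDP).**

*Input:* weights $c_k$, and a map $\psi$ as in Section 2.3 with $M$ invertible.

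1. At time $t$, agent $i$ draws a fresh $\zeta_{i,t}\sim\mathcal N(0,I)$ and publishes
$$u_{i,t}=\beta_t\sum_{k\le t}c_k\psi(\xi_{i,k})+\zeta_{i,t}/\epsilon.$$
2. When $V_t>0$, set $\hat\theta_t=M^{-1}V_t^{-1}\sum_{s\le t}\beta_sC_s\bar u_s$.

For pure LDP, we perturb a reference law slightly. Let $B_1,\dots,B_n$ be consecutive time blocks, and let $U=(U_1,\dots,U_n)$ have law $Q$. Choose functions $s_j(\xi,U)$ such that:

- **(a)** for each $U$, $\operatorname{osc}s_j(\cdot,U)\le1$ and $\mathbb E_0s_j(\xi,U)=0$;
- **(b)** for each $\xi$, $\mathbb E_Q[s_j(\xi,U)\mid U_1,\dots,U_{j-1}]=0$.

**Algorithm 2 (Sequential randomizer, pure LDP, one agent).**

*Input:* $\eta\in(0,1/2)$. Put $\epsilon'=\epsilon\frac{1-\eta}{1+\eta}$ and $z_0=\eta e^{-1/\eta}/(n\epsilon)$. Let $\chi(u)$ be $1-\eta\log(u/z_0)$ clipped to $[0,1]$.

1. For each block, form $z_j(U)=\sum_{k\in B_j}s_j(\xi_k,U)$ and $\|z_j\|_\infty=\sup_U|z_j(U)|$.
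2. At the end of $B_j$, publish $U_j$. Draw it conditionally on the earlier messages, from the joint law with $Q$-density
$$\ell(U)=1+\epsilon'\sum_{j=1}^n\chi(\|z_j\|_\infty)z_j(U).$$

Lemma E.1 shows that this draw needs no future samples. Appendix E specifies the choices of $s_j$ and the estimators.

## 4. Main Results

For $\Lambda\ge1$, let $\lambda\in(1/4,1]$ solve
$$\log\Lambda=\int_0^{\sqrt{1-\lambda}}\frac{v\,dv}{v^2-v+\lambda},\qquad\text{and put }\ \Pi(\Lambda)=\frac1\lambda.\tag{3}$$
The integral is continuous and strictly decreasing in $\lambda$. It vanishes at $1$ and diverges as $\lambda\downarrow1/4$. Thus $\Pi$ is well defined, $\Pi(1)=1$, and $\Pi(\Lambda)\uparrow4$.

### 4.1. The Lower Bound

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for both privacy notions and every $\Lambda\ge1$,*
$$\underline{\mathcal R}_\star(\Lambda)\ge\Pi(\Lambda)\,\Gamma_\star^2.$$

### 4.2. Concentrated Privacy

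**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold. Algorithm 1 is concentrated $\epsilon$-LDP. Moreover:*

*(1) Under Assumption 2.3, for every $\Lambda\ge1$,*
$$\underline{\mathcal R}_{\rm con}(\Lambda)=\overline{\mathcal R}_{\rm con}(\Lambda)=\Pi(\Lambda)\,\Gamma_{\rm con}^2.$$

*(2) Take $c_k=k$ and any $r\le r_0$. Let $\delta_r=\sup_{\Theta_r}\|\nabla x^*-D\|$. For all $\epsilon,m,t$ and all $\theta_1,\dots,\theta_m\in\Theta_r$,*
$$\mathbb E\|\hat x_t-x^*(\bar\theta)\|^2\le\big(\|DJ^{-1/2}\|_F+\delta_r\|J^{-1/2}\|_F\big)^2\left(\frac4{m\epsilon^2t^2}+\frac1{2mt}\right).$$

Part (2) attains the limiting factor $4$ with weights that do not depend on a horizon.

The growing weights matter. Suppose that each message is instead the *uniform* historical average of $\psi$, plus independent Gaussian noise of variance $1/a_t$. A finite budget for the first sample requires $\sum_ta_t/t^2<\infty$. Kronecker's lemma then gives $\sum_{s\le t}a_s=o(t^2)$. Hence no unbiased linear combination of these messages has noise variance $O(t^{-2})$.

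### 4.3. Pure Privacy

**Theorem 4.3.** *Under Assumptions 2.1–2.3, if $p=1$, then $\Gamma_{\rm pure}=\Gamma_{\rm con}$ and*
$$\lim_{\Lambda\to\infty}\underline{\mathcal R}_{\rm pure}(\Lambda)\ge\tfrac92\,\Gamma_{\rm pure}^2.$$

**Theorem 4.4.** *Suppose Assumptions 2.1–2.3 hold and $m\to\infty$. Then:*

*(1) $\underline{\mathcal R}_{\rm pure}(1)=\overline{\mathcal R}_{\rm pure}(1)=\Gamma_{\rm pure}^2$.*

*(2) For every $\Lambda$, $\overline{\mathcal R}_{\rm pure}(\Lambda)\le4.911\,\Gamma_{\rm pure}^2$.*

*(3) In Example 2.4, for every $\Lambda$, $\overline{\mathcal R}_{\rm pure}(\Lambda)\le(1+1/d)\,\Pi(\Lambda)\,\Gamma_{\rm pure}^2$.*

## 5. Conclusion

Under our assumptions, an algorithm with one finite budget cannot match the known-horizon optimum at all times. Under concentrated LDP the loss is exactly $\Pi(\Lambda)$. Under pure LDP with many agents, $\Pi(\Lambda)$ is the best lower bound valid for all problems.

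We have not determined the pure constant for $p=1$, which lies between $4.5$ and $4.911$. Our algorithms use the model, and Algorithm 2 is tuned to a neighborhood of $P_0$. Their purpose is to show how sharp the lower bounds are. We make no claim about optimal constants when sampling error dominates, or about problems without a unique, smoothly varying solution.

## Outline

Appendix A constructs the optimal weights and bounds the scores. Appendices B, C, D and E prove Theorems 4.1, 4.2, 4.3 and 4.4, respectively.

## A. Auxiliary Lemmas

### A.1. The Optimal Weights

For weights $c_1,\dots,c_N$, define $\omega_t=1/C_t-1/C_{t+1}$ for $T\le t<N$, and $\omega_N=1/C_N$. Summation by parts gives, for any sequence with $a_0=0$,
$$\sum_{t=T}^N\omega_ta_t=\sum_{t=1}^N\frac{a_t-a_{t-1}}{C_{\max(t,T)}}.\tag{4}$$
Put $\mathsf A=\sum_{t=T}^N\omega_tt^2$ and $\mathsf B=\sum_{k=1}^N1/c_k$.

**Lemma A.1.** *For fixed $\Lambda$, there are weights $1\le c_1\le\dots\le c_N<c_{N+1}=\infty$ such that, as $T\to\infty$,*
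$$C_N=O(T),\qquad\mathsf B/\mathsf A\to\lambda,\qquad\max_{T\le t\le N}|V_t/t^2-\lambda|\to0.$$

*Proof.* For $\Lambda=1$, take $c_k=1$. Otherwise let $w_0=\sqrt{1-\lambda}$. Define $w(u)$ and $C(u)$ on $[1,\Lambda]$ by
$$\log u=\int_{w(u)}^{w_0}\frac{v\,dv}{v^2-v+\lambda},\qquad\log C(u)=\int_{w(u)}^{w_0}\frac{dv}{v^2-v+\lambda}.$$
Then $w(\Lambda)=0$, $C(1)=1$ and $C(\Lambda)<\infty$. Differentiation gives
$$c:=C'=\frac C{uw},\qquad uw'=1-w-\frac\lambda w,\qquad\Big(\frac1c\Big)'=-\frac\lambda{wC}.$$
Consequently,
$$(c^{-2})'=-2\lambda u/C^2,\qquad c(1)^{-2}=1-\lambda,\qquad c(\Lambda)^{-2}=0.\tag{5}$$
Extend by $c(u)=1$ and $C(u)=u$ on $[0,1)$. The function $c$ is nondecreasing and integrable.

Set $c_k=c((k-1)/T)$. By dominated convergence, $C_t/T-C(t/T)\to0$ uniformly in $t\le N$. Using (4),
$$\frac{\mathsf A}T\to1+\int_1^\Lambda\frac{2u}C\,du,\qquad\frac{\mathsf B}T\to1+\int_1^\Lambda\frac{du}c.$$
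By (5), $(C/c^2)'=1/c-2\lambda u/C$. Integrating over $[1,\Lambda]$ shows that the second limit is $\lambda$ times the first.

Finally, $V_t/T^2$ is a Stieltjes sum for the integral of $C^2$ against the probability measure $d(-c^{-2})$. This measure has an atom of mass $\lambda$ at $1$, and density $2\lambda u/C^2$ afterwards. Hence, uniformly for $T\le t\le N$,
$$V_t/T^2=\lambda+\int_1^{t/T}2\lambda u\,du+o(1)=\lambda(t/T)^2+o(1).\qquad\square$$

### A.2. Score Martingales

Fix a protocol and let all $\theta_i$ equal $\theta$. Put $\varphi_\theta=\phi/(1+\theta^\top\phi)$ and
$$S_{ik}(t)=\mathbb E_\theta[\varphi_\theta(\xi_{i,k})\mid Y_t],\qquad S_i(t)=\sum_{k\le t}S_{ik}(t).$$
Each $S_{ik}$ is a martingale. It vanishes for $t<k$, because $Y_t$ is then independent of $\xi_{i,k}$.

**Lemma A.2.** *The Fisher information of $Y_t$ is $\mathcal I_\theta(t)=\sum_i\mathbb E_\theta[S_i(t)S_i(t)^\top]$.*

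*Proof.* Relative to its law at $\theta=0$, the transcript has density
$$\mathbb E_0\Big[\prod_{i}\prod_{k\le t}(1+\theta^\top\phi(\xi_{i,k}))\,\Big|\,Y_t\Big].$$
This is a positive polynomial in $\theta$, and its logarithmic gradient is $\sum_iS_i(t)$.

The agents' collections of samples and coins are conditionally independent given the transcript. This holds initially. It is preserved by each message, which depends only on one collection and the earlier transcript. Thus, for $i\ne i'$,
$$\mathbb E[S_{ik}(t)S_{i'k'}(t)^\top]=\mathbb E[\varphi_\theta(\xi_{i,k})\varphi_\theta(\xi_{i',k'})^\top]=0.\qquad\square$$

**Lemma A.3.** *For $\epsilon\le1/8$, there is $\tilde\epsilon=\epsilon(1+O(\epsilon))$, with an absolute constant, such that every $\epsilon$-LDP protocol of type $\star$ satisfies*
$$\mathbb E_\theta[S_{ik}(N)S_{ik}(N)^\top]\in\tilde\epsilon^2\mathcal J_\star.$$
*In the pure case, $S_{ik}(N)\in\tilde\epsilon\mathcal K$ almost surely.*

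*Proof.* Let $\nu_\xi$ be the law of $Y_N$ given $\xi_{i,k}=\xi$, and let $\nu=\int\nu_\xi\,dP_\theta$. Both privacy conditions survive averaging over the other samples, so they hold between any $\nu_\xi$ and $\nu_{\xi'}$. With $L_\xi=d\nu_\xi/d\nu$, Bayes' rule gives
$$S_{ik}(N)=\int\phi(\xi)L_\xi(Y_N)\,P_0(d\xi).\tag{6}$$

*Pure case.* For almost every transcript, $\xi\mapsto L_\xi$ has mean $1$ under $P_\theta$. Its essential supremum is at most $e^\epsilon$ times its essential infimum. Its essential oscillation is therefore at most $e^\epsilon-1$, and both claims follow from (6).

*Concentrated case.* By (6), it suffices to show that $\xi\mapsto L_\xi\in L^2(\nu)$ has diameter at most $\tilde\epsilon$. Put $Z=\log(d\nu_{\xi'}/d\nu_\xi)$ and take expectations under $\nu_\xi$. Then
$$\|L_\xi-L_{\xi'}\|_{L^2(\nu)}^2=\mathbb E[(e^Z-1)^2L_\xi]\le\mathbb E(e^Z-1)^2+\sqrt{\mathbb E(e^Z-1)^4\;\mathbb E(L_\xi-1)^2}.$$
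We bound the three expectations.

- The Rényi bound of order $2$ gives $\mathbb E(e^Z-1)^2\le e^{\epsilon^2}-1$.
- The bound of order $3$ and convexity give $\mathbb EL_\xi^2\le e^{3\epsilon^2}$. Since $\mathbb EL_\xi\ge1$, we get $\mathbb E(L_\xi-1)^2=O(\epsilon^2)$.
- The bounds of orders $1/\epsilon$ and $1+1/\epsilon$ give $\mathbb Ee^{|Z|/\epsilon}\le2e$. Also $(e^Z-1)^4\le Z^4e^{4|Z|}\le O(\epsilon^4)e^{|Z|/\epsilon}$. So the fourth moment is $O(\epsilon^4)$.

The squared diameter is thus at most $\epsilon^2+O(\epsilon^3)$. $\square$

## B. Proof of Theorem 4.1

**Step 1: an information inequality.** Fix an agent $i$ and a vector $a$. Let $d_k(t)$ be the increment of $a^\top S_{ik}$ at time $t$. By Cauchy–Schwarz,
$$\frac1{C_t}\Big(\sum_{k\le t}d_k(t)\Big)^2\le\sum_{k\le t}\frac{d_k(t)^2}{c_k}.$$
Take expectations and sum over $t\le N$. Orthogonality of martingale increments and (4) give
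$$\sum_{t=T}^N\omega_t\,\mathbb E(a^\top S_i(t))^2\le\sum_{k=1}^N\frac{\mathbb E(a^\top S_{ik}(N))^2}{c_k}.$$
Now sum over agents. Lemmas A.2 and A.3 and convexity of $\mathcal J_\star$ yield
$$\sum_{t=T}^N\omega_t\mathcal I_\theta(t)\preceq m\tilde\epsilon^2\mathsf B\,J_\theta\quad\text{for some }J_\theta\in\mathcal J_\star.\tag{7}$$

**Step 2: from information to risk.** Give the common parameter the prior density $\prod_{j=1}^d r^{-1}\cos^2(\pi\theta^{(j)}/2r)$ on $\Theta_r$. It vanishes on the boundary, and its information matrix is $\pi^2r^{-2}I$. Let $\widetilde{\mathcal I}(t)$, $\widetilde D$ and $\widetilde J$ be the prior means of $\mathcal I_\theta(t)$, $\nabla x^*(\theta)$ and $J_\theta$. Then $\widetilde D\to D$ and $\widetilde J\in\mathcal J_\star$.

The matrix van Trees inequality (Gill & Levit, 1995) states that the Bayes risk satisfies
$$\mathbb E\|\hat x_t-x^*(\theta)\|^2\ge\Phi\big(\widetilde{\mathcal I}(t)+\pi^2r^{-2}I\big),\qquad\Phi(X)=\operatorname{tr}(\widetilde DX^{-1}\widetilde D^\top).$$
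Its regularity conditions hold because the likelihood is a positive polynomial.

The function $\Phi$ is convex, decreasing and homogeneous of degree $-1$. Multiply by $m\epsilon^2t^2$, use $m\epsilon^2t^2r^2\ge H^2$, and average over $t$ with probabilities $\omega_tt^2/\mathsf A$. By Jensen's inequality, the protocol's normalized risk is at least
$$\Phi\left(\frac1{m\epsilon^2\mathsf A}\sum_{t=T}^N\omega_t\widetilde{\mathcal I}(t)+\frac{\pi^2}{H^2}I\right).\tag{8}$$

**Step 3: the limit.** Since $c_0I\in\mathcal J_\star$, inequality (7) bounds the argument of $\Phi$ above by $\rho J'$, where $J'\in\mathcal J_\star$ and
$$\rho=\frac{\tilde\epsilon^2\mathsf B}{\epsilon^2\mathsf A}+\frac{\pi^2}{c_0H^2}.$$
Because $\rho J'\succeq\pi^2H^{-2}I$, replacing $\widetilde D$ by $D$ changes $\Phi(\rho J')$ by $o(1)$, uniformly over protocols. With the weights of Lemma A.1,
$$\liminf\mathcal R_\star\ge\frac{\Gamma_\star^2}{\lambda+\pi^2/(c_0H^2)}.$$
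Let $H\to\infty$. $\square$

## C. Proof of Theorem 4.2

**Privacy.** Changing sample $k$ shifts the mean of the agent's Gaussian messages. The squared norm of the whole shift is at most $c_k^2\sum_{t\ge k}\beta_t^2\le1$. The noise covariance is $\epsilon^{-2}I$, so $R_\alpha\le\alpha\epsilon^2/2$.

**Accuracy.** In $M\hat\theta_t$, the average over agents of $\psi(\xi_{i,k})$ has weight
$$b_k=\frac{c_k}{V_t}\sum_{s=k}^t\beta_s^2C_s.$$
These weights are nonnegative and sum to $1$. Since $\mathbb E_\theta\psi=M\theta$, the estimator is unbiased for $\bar\theta$. The diameter bound gives $\operatorname{Cov}\psi\preceq I/4$. Hence
$$\operatorname{Cov}\hat\theta_t\preceq\left(\frac1{m\epsilon^2V_t}+\frac{\max_kb_k}{4m}\right)J^{-1}.\tag{9}$$
The map $x^*(\theta)-D\theta$ is $\delta_r$-Lipschitz on $\Theta_r$. So (2) gives
$$\|\hat x_t-x^*(\bar\theta)\|\le\|D(\hat\theta_t-\bar\theta)\|+\delta_r\|\hat\theta_t-\bar\theta\|.\tag{10}$$

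**Part (1).** Use the weights of Lemma A.1. For $T\le t\le N$, we have $V_t=(\lambda+o(1))t^2$ and $b_k\le C_t/(c_kV_t)=O(1/T)$. Since $\epsilon^2T\to0$ and $\delta_r\to0$, (9) and (10) give
$$\limsup\mathcal R_{\rm con}\le\lambda^{-1}\operatorname{tr}(DJ^{-1}D^\top).$$
Take the infimum over $J$ and apply Theorem 4.1.

**Part (2).** For $c_k=k$, we have $\beta_s^2C_s^2=(2s+1)/4$, so $V_t=t(t+2)/4$. Also
$$b_k=\frac{2k}{t(t+2)}\sum_{s=k}^t\Big(\frac1s+\frac1{s+1}\Big)\le\frac{4+4k\log(t/k)}{t(t+2)}\le\frac2t.$$
Combine (9), (10) and Minkowski's inequality. $\square$

## D. Proof of Theorem 4.3

Pure privacy bounds the score martingales almost surely. This prevents near-equality in Step 1 of Appendix B.

**Lemma D.1.** *Let $S_1,\dots,S_N$ be real martingales for one filtration $(\mathcal F_t)$, with $|S_k|\le1$ and $S_k(t)=0$ for $t<k$. Put $S=\sum_kS_k$ and $c_k=\max(k,T)$. Then, with an absolute constant,*
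$$\sum_{t=T}^N\omega_t\mathbb ES(t)^2\le\tfrac89\log\Lambda+O(1).$$

*Proof.* Let $d_k(t)$ and $d(t)$ be the increments of $S_k$ and $S$. Put $x_t=d(t)/C_t$ and $X_k=\sum_{t=k}^Nx_t$. The exact form of the Cauchy–Schwarz step is
$$\frac{d(t)^2}{C_t}=\sum_{k\le t}\frac{d_k(t)^2-(d_k(t)-c_kx_t)^2}{c_k}.$$
Summing expectations and using orthogonality of increments gives
$$\sum_{t=1}^N\frac{\mathbb Ed(t)^2}{C_t}=\sum_{k=1}^N\frac{\mathbb ES_k(N)^2-\mathbb E(S_k(N)-c_kX_k)^2}{c_k}.$$

With extra randomness, choose signs $\sigma_k\in\{-1,1\}$ with $\mathbb E[\sigma_k\mid\mathcal F_N]=S_k(N)$. Let $e_k=\sigma_k-c_kX_k$ and $E_k=\mathbb Ee_k^2$. This rounding increases both terms in the last numerator by $1-\mathbb ES_k(N)^2$. By (4),
$$\sum_{t=T}^N\omega_t\mathbb ES(t)^2\le\sum_{k=1}^N\frac{1-E_k}{c_k}\le1+\log\Lambda-\sum_{k=T}^N\frac{E_k}k.\tag{11}$$

Take $2T\le j\le N$, and set $k=\lfloor j/2\rfloor$ and $\rho=j/k\ge2$. Then
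$$\rho e_k-e_j=\rho\sigma_k-\sigma_j-j\sum_{t=k}^{j-1}x_t.$$
Given $\mathcal F_{j-1}$, the last term is constant and $\sigma_j$ is a fair sign. According to this sign, $\rho\sigma_k-\sigma_j$ lies in $\{\pm\rho-1\}$ or in $\{\pm\rho+1\}$. These two sets are at distance $2$. Every real number therefore has average squared distance at least $1$ from them. By Cauchy–Schwarz,
$$1\le\mathbb E(\rho e_k-e_j)^2\le(1+\rho^2/2)(2E_k+E_j).$$
Since $\rho=2+O(1/j)$, we obtain $2E_{\lfloor j/2\rfloor}+E_j\ge\frac13-O(1/j)$.

Divide by $j$ and sum over $2T\le j\le N$. Using $\frac1{2k}+\frac1{2k+1}\le\frac1k$,
$$3\sum_{k=T}^N\frac{E_k}k\ge\frac13\log\Lambda-O(1).$$
Substitute this in (11). $\square$

*Proof of Theorem 4.3.* Let $\varkappa(a)=\max_{v\in\mathcal K}a^\top v$. Choose $a$ to maximize $Da$ subject to $\varkappa(a)=1$, and call the maximum $\gamma$.

Every projection of a map $\psi$ onto a unit vector has oscillation at most $1$. Hence $a^\top Ja\le1$ for all $J\in\mathcal J_{\rm con}$. For positive definite $J$ in this set,
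$$DJ^{-1}D^\top\ge\frac{(Da)^2}{a^\top Ja}\ge\gamma^2.$$
Conversely, $v=D^\top/\gamma$ lies in $\mathcal K$ by convex separation. For $0<\eta<1$, the matrix $J=(1-\eta)vv^\top+\eta c_0I$ belongs to $\mathcal J_{\rm pure}$ and satisfies $DJ^{-1}D^\top\le\gamma^2/(1-\eta)$. Thus $\Gamma_{\rm pure}=\Gamma_{\rm con}=\gamma$.

By Lemma A.3, Lemma D.1 applies to the martingales $a^\top S_{ik}/\tilde\epsilon$ of each agent. Therefore
$$\sum_{t=T}^N\omega_t\,a^\top\mathcal I_\theta(t)a\le m\tilde\epsilon^2\big(\tfrac89\log\Lambda+O(1)\big).$$
For these weights, $C_t=(t^2+t+T^2-T)/2$ when $t\ge T$. By (4),
$$\mathsf A\ge\sum_{t=T+1}^N\frac{2t-1}{C_t}\ge\sum_{t=T+1}^N\Big(\frac4t-\frac6{t^2}-\frac{4T^2}{t^3}\Big)\ge4\log\Lambda-O(1).$$
Bound (8) holds for any weights. Applying it with $\Phi(X)\ge(\widetilde Da)^2/(a^\top Xa)$ gives
$$\underline{\mathcal R}_{\rm pure}(\Lambda)\ge\gamma^2\,\frac{4\log\Lambda-O(1)}{\frac89\log\Lambda+O(1)}.$$
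Let $\Lambda\to\infty$. $\square$

## E. Proof of Theorem 4.4

Throughout, $H$, $\Lambda$ and $\eta$ are fixed, Assumption 2.3 holds, and $m\to\infty$.

### E.1. Analysis of Algorithm 2

**Lemma E.1.** *Suppose $n$ is bounded and all blocks have length $O(T)$. Suppose the functions $s_j(\cdot,U)$ lie in a fixed finite family, or all have the form $\frac12\operatorname{sign}(w^\top\xi)$. Then Algorithm 2 uses no future samples and is pure $\epsilon$-LDP.*

*Put $v_j(U)=\mathbb E_0[s_j(\xi,U)\phi(\xi)]$. Uniformly over $\theta\in\Theta_r$ and square-integrable vector statistics $f(U)$, the published messages satisfy*
$$\mathbb E_\theta ff^\top\preceq(1+\eta)\mathbb E_Qff^\top,\tag{12}$$
$$\mathbb E_\theta f-\mathbb E_0f=\epsilon'\sum_j|B_j|\,\mathbb E_Q[fv_j^\top]\theta+o(\epsilon Tr)\,\mathbb E_Q\|f\|.\tag{13}$$

*Proof.* The cutoff vanishes above $z_0e^{1/\eta}$, so $|\ell-1|\le\eta$. By (b), $\mathbb E_Q\ell=1$. Thus $\ell$ is a density and (12) holds.

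The cutoff factors do not depend on $U$. By (b), blocks after $B_j$ therefore contribute nothing to $\mathbb E_Q[\ell\mid U_1,\dots,U_j]$. So $U_j$ can be drawn at the end of $B_j$.

The map $z\mapsto\chi(\|z\|_\infty)z$ is $(1+\eta)$-Lipschitz in the supremum norm. Indeed, when $\|z\|_\infty\le\|z'\|_\infty$, the two images differ by at most
$$\|z-z'\|_\infty+\eta\|z\|_\infty\log\frac{\|z'\|_\infty}{\|z\|_\infty}\le(1+\eta)\|z-z'\|_\infty.$$
By (a), changing one sample changes $\ell$ by at most $\epsilon'(1+\eta)$. The likelihood ratio is thus at most $1+\epsilon'\frac{1+\eta}{1-\eta}=1+\epsilon\le e^\epsilon$.

For (13), note that $\mathbb E_\theta z_j(U)=|B_j|v_j(U)^\top\theta$. For a fixed finite class of bounded functions, or a class of finite VC dimension, the expected supremum of the centered sums over $b$ samples is $O(\sqrt b)$ (Vershynin, 2018, Theorem 8.3.23). Hence
$$\epsilon\,\mathbb E_\theta\|z_j\|_\infty=O(\epsilon\sqrt T+\epsilon Tr)=O(\epsilon\sqrt T+H/\sqrt m)\to0.$$
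By Markov's inequality, $\mathbb P_\theta(\|z_j\|_\infty>z_0-1)\to0$ uniformly.

Fix $U$ and let $R=(1-\chi(\|z_j\|_\infty))z_j(U)$. Let $R^{(k)}$ be its value when $\xi_k$ is replaced by a fixed point. Since $\varphi_\theta(\xi_k)$ has mean zero,
$$\nabla_\theta\mathbb E_\theta R=\sum_{k\in B_j}\mathbb E_\theta[\varphi_\theta(\xi_k)(R-R^{(k)})].$$
Each difference is at most $3$ in absolute value, and it vanishes unless $\|z_j\|_\infty>z_0-1$. The gradient is therefore $o(T)$, uniformly. Integrating from $0$ to $\theta$ gives $\mathbb E_\theta R-\mathbb E_0R=o(Tr)$, which proves (13). $\square$

The estimators below have bias $o(r)$. This is negligible, because $m\epsilon^2t^2r^2\le H^2\Lambda^2$.

### E.2. Proof of Parts (1) and (2)

Write a positive definite $J\in\mathcal J_{\rm pure}$ as $\mathbb E[vv^\top]$. Here $v=\mathbb E_0[s\phi]$, and $s$ is drawn from finitely many centered functions of oscillation at most $1$.

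Each agent independently draws and announces its $s$ and its block endpoints $0=\tau_0<\tau_1<\cdots$, specified below. It runs Algorithm 2 on the blocks ending by time $N$. Under $Q$ the $U_j$ are independent fair signs, and $s_j=U_js$. Define
$$f_t=v\sum_{\tau_j\le t}|B_j|U_j,\qquad W_t=\mathbb E\sum_{\tau_j\le t}|B_j|^2,\qquad\hat\theta_t=(\epsilon'W_tJ)^{-1}(\bar f_t-\mathbb E_0f_t).$$
Apply Lemma E.1 conditionally on the announced choices, and then average. If $W_t$ is of order $T^2$, the bias is $o(r)$ and
$$\operatorname{Cov}\hat\theta_t\preceq\frac{1+\eta}{m\epsilon'^2W_t}J^{-1}.\tag{14}$$

For part (1), use the single block $(0,T]$, so that $W_T=T^2$.

For part (2), take $b=7/2$ and $\tau_j=\lfloor Tb^{j-2+\upsilon}\rfloor$, with $\upsilon$ uniform on $[0,1)$. Before rounding, the last endpoint up to $t\ge T$ is $\tau=tb^{-\upsilon'}$, with $\upsilon'$ uniform on $[0,1)$. Subdividing the first block geometrically can only decrease the sum of squared lengths. That sum is therefore at least $\tau^2(1-1/b)^2/(1-b^{-2})$. Since $\mathbb Eb^{-2\upsilon'}=(1-b^{-2})/(2\log b)$,
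$$\frac{t^2}{W_t}\le\frac{2\log b}{(1-1/b)^2}+o(1),\qquad\frac{2\log b}{(1-1/b)^2}=3.92\log3.5<4.911.$$

In both cases, combine (10) with (14), let $\eta\to0$, and take the infimum over $J$. Theorem 4.1 supplies the lower bound in part (1). $\square$

### E.3. Proof of Part (3)

In Example 2.4, $\mathcal K$ is the ball of radius $\kappa=\frac12\mathbb E_0|\xi^{(1)}|$, and
$$\mathbb E_0\big[\tfrac12\operatorname{sign}(w^\top\xi)\,\xi\big]=\kappa\,w/\|w\|.$$
Thus $\mathcal J_{\rm pure}=\{J\succeq0:\operatorname{tr}J\le\kappa^2\}$. Since $D=I/d$, we get $\Gamma_{\rm pure}^2=\kappa^{-2}$.

Fix a large integer $n_0$ and put $n=\lfloor\Lambda n_0\rfloor$. Take the weights of Lemma A.1 with $n_0$ in place of $T$. For $n_0$ large enough, $V_j\ge(1-\eta)\lambda j^2$ whenever $n_0\le j\le n$.

Use $n$ blocks of length $L=\lfloor T/n_0\rfloor$. Under $Q$, let $U_1,\dots,U_n$ be independent $\mathcal N(0,I_d)$ vectors. Set
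$$Z_j=\sum_{k=j}^n\beta_kU_k\sim\mathcal N(0,c_j^{-2}I),\qquad s_j(\xi,U)=\tfrac12\operatorname{sign}(Z_j^\top\xi).$$
Condition (a) holds by symmetry of $P_0$. Condition (b) holds because $Z_j$ is symmetric and independent of $U_1,\dots,U_{j-1}$.

Let $\mu_d=\mathbb E_Q\|U_1\|$. For $k\ge j$, we have $\mathbb E_Q[U_k\mid Z_j]=\beta_kc_j^2Z_j$. Since $v_j=\kappa Z_j/\|Z_j\|$,
$$\mathbb E_Q[U_kv_j^\top]=\frac{\kappa\mu_d}d\,\beta_kc_j\,I\quad(k\ge j).$$
This expectation is zero for $k<j$.

At time $t\in[T,N]$, the number of complete blocks is $j_t=\min(n,\lfloor t/L\rfloor)\ge n_0$. For large $n_0$ and then large $T$, we have $j_tL\ge(1-\eta)t$. Define
$$f_t=\sum_{k\le j_t}\beta_kC_kU_k,\qquad\hat\theta_t=\frac{d\,(\bar f_t-\mathbb E_0f_t)}{\epsilon'L\kappa\mu_dV_{j_t}}.$$
Here $\mathbb E_Qf_tf_t^\top=V_{j_t}I$ and $\sum_j\mathbb E_Q[f_tv_j^\top]=(\kappa\mu_d/d)V_{j_t}I$. By Lemma E.1, the bias is $o(r)$ and
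$$\operatorname{Cov}\hat\theta_t\preceq\frac{(1+\eta)d^2}{m\epsilon'^2\kappa^2\mu_d^2L^2V_{j_t}}\,I.$$
Now $\hat x_t=\hat\theta_t/d$ and $L^2V_{j_t}\ge(1-\eta)^3\lambda t^2$. Letting $\eta\to0$ gives
$$\overline{\mathcal R}_{\rm pure}(\Lambda)\le\frac d{\mu_d^2}\,\Pi(\Lambda)\,\Gamma_{\rm pure}^2.$$
Finally, the formula for the mean of a chi distribution gives $\mu_d\mu_{d+1}=d$. Since $\mu_{d+1}^2\le d+1$, we have $d/\mu_d^2\le1+1/d$. $\square$
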